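# Global error bounds for scenario trees generated by stochastic approximation from Gaussian-type processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Pflug and Pichler generate scenario trees from sample trajectories by stochastic approximation. We prove a global error bound for this non-convex local method. The process is assumed to have a joint density $\exp(-U)$, with the Hessian of $U$ bounded above and below by positive constants. This includes all nondegenerate Gaussian processes. The method uses the Euclidean distance, order two, and step sizes proportional to $(k+k_0)^{-\gamma}$ with $1/2<\gamma<1$. It may start from any tree with distinct siblings. If the state dimension is at most five, then almost surely, outside a set of iterations of density zero, the nested distance is asymptotically within a constant factor of that of the best tree with the same bushiness. The factor does not depend on the bushiness or the initial tree. In higher dimensions we obtain half the optimal exponent. The proof shows that the iterates approach trees satisfying the second order optimality conditions at every node, and that all such trees are accurate.

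**Keywords** Scenario trees · Stochastic approximation · Quantization · Nested distance

**Mathematics Subject Classification** 90C15 · 62L20 · 60B05 · 35J15

## 1 Introduction

Multistage stochastic programs are solved on scenario trees. For convex programs with Lipschitz dependence on the data, the error in the optimal value is bounded by a multiple of the nested distance between process and tree [21]. Pflug and Pichler [22, Algorithm 5] construct a tree from sample trajectories alone. Each trajectory is routed from the root to a leaf, always to the nearest successor, and the nodes visited move a small step towards it (cf. also [12]).

Two questions separate this algorithm from an error bound.

(i) *Where do the iterates go?* The distribution seen at a node changes when its ancestors move, so the algorithm does not descend a single objective. Points might also merge, approach a saddle, or escape to infinity.

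(ii) *How good is a locally optimal tree?* Quantization rates [8], and the branching numbers derived from them [23], refer to global minimizers. They do not imply that local minimizers become accurate as the tree grows.

We address both questions for the Euclidean distance of order two and for processes of *Gaussian type* (Definition 1), such as Gaussian random walks and nondegenerate Gaussian autoregressions. Let $m$ be the state dimension.

(i) With step sizes proportional to $(k+k_0)^{-\gamma}$, $1/2<\gamma<1$, and from any initial tree with distinct siblings, the iterates are almost surely bounded. Outside a set of iterations of density zero they approach the *stable* trees, which satisfy the first and second order conditions at every node (Theorem 14). This holds for all $m$.

(ii) Every stable quantizer with $s$ points of a Gaussian-type distribution has Wasserstein error $O(s^{-1/m})$ if $m\le5$. This is the order of the global minimum. For $m\ge6$ the error is $O(s^{-1/(2m)})$ (Theorem 10).

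(iii) Consequently, for $m\le5$ and in the asymptotic sense of (i), the algorithm finds the best tree of a given bushiness up to a constant factor in nested distance (Theorem 16).

To our knowledge these results are new even for one stage and the standard normal distribution in the plane. The single-stage result [22, Theorem 11] concerns stationarity, and its proof uses bounded noise and a Lipschitz gradient. Pagès [18] and Dasgupta, Mahajan and So [4] prove convergence results for distributions with bounded support. Stationary quantizers of log-concave densities are unique on the line [10], but in the plane they can be arbitrarily bad (Remark 4). Mérigot, Santambrogio and Sarrazin [14] point out the lack of a guarantee for Lloyd's method and obtain bounds for equal weights and well separated initial points. Constant factors for local search in $k$-means rely on relocating whole centers [9]. Trees on a fixed grid are analyzed in [1].

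Several tools are borrowed. Avoiding saddles by means of a center-stable manifold goes back to Pemantle [20] and Brandière and Duflo [2]. Our count of points uses a Hessian estimate of the type found by Lin [13], in duality with adjoint solutions as in Fabes and Stroock [5]. We obtain it by retaining the exact Jacobian of sliding paraboloids, as Nascimento and Teixeira [16] do (cf. also Šverák [25]). The new steps are a monotonicity formula for quantizers, the derivation of a well conditioned elliptic equation from stability, and the control of the tails, both for stable quantizers and for the iterates.

**Outline of the paper.** Section 2 describes the cells of a stable quantizer, and Sect. 3 bounds its error. Section 4 treats the algorithm for trees. Section 5 gives the bound in nested distance, and Sect. 6 summarizes. Two matrix inequalities are proved in the Appendix.

## 2 Stable approximations of probability measures

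**Definition 1** *(Gaussian type)* A probability measure on $\mathbb R^n$ is of *Gaussian type* if it has a density $\rho=\exp(-U)$ with $U\in C^2$ and $I\le\nabla^2U\le\Lambda I$.

Any other positive lower bound is reduced to $I$ by a change of units, and $\Lambda$ is then the ratio of the two bounds. We use four standard facts. Here $\mathsf d_2$ is the Wasserstein distance of order two.

(F1) Conditioned on a convex set with interior, a Gaussian-type measure has covariance at most $I$ [3]. Its mean squared distance from its mode is at most $n$.

(F2) If $(X,X',X'')$ is of Gaussian type and $R$ is convex with interior, then the law of $X'$ given $X\in R$ is of Gaussian type with the same $\Lambda$. The lower bound is Prékopa's theorem [3]. The upper bound holds because the new Hessian is a mean of Hessians minus a covariance.

(F3) A log-concave density $f$ with mean $z$ and covariance $\Sigma$ satisfies
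$$c\,\mathbb 1_{\{|x|\le c\}}\le f(z+\Sigma^{1/2}x)/f(z)\le C\exp(-c|x|),$$
with constants depending only on the dimension [11].

(F4) If $\rho$ is of Gaussian type, then $\mathsf d_2(\rho',\rho)^2\le\int|\nabla\log(\rho'/\rho)|^2\rho'$ [17].

In Sects. 2 and 3, $P$ is of Gaussian type on $\mathbb R^m$ with mode $0$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $m$ and $\Lambda$ unless indicated. For matrices, $A:S=\operatorname{tr}(A^\top S)$ and $|A|^2=A:A$.

### 2.1 Optimality conditions

Let $Z=(z_1,\dots,z_s)$ consist of distinct points, with Voronoi cells $V_i$ and faces $F_{ij}=V_i\cap V_j$. Put $d_{ij}=|z_i-z_j|$ and $e_i=x-z_i$. Let $z(x)$ be a point of $Z$ nearest to $x$, and set
$$e(x)=x-z(x),\qquad u=|e|^2,\qquad D(Z)=\int u\rho\,dx .$$

**Remark 2** *(Smoothness)* Consider a polyhedron defined by pairwise distinct hyperplanes that depend smoothly on a parameter. Integrate over it a locally Lipschitz function which, together with its gradient, has Gaussian decay. The derivative in the parameter is a sum of face integrals, and it is locally Lipschitz. Indeed, on each hyperplane the other constraints are affine functions that do not vanish identically. A parameter change of size $\delta$ therefore alters their signs on a set of Gaussian measure $O(\delta)$.

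In particular $\nabla_{z_i}D=-2\int_{V_i}e\rho$, and the Hessian is locally Lipschitz and given by (cf. [19])
$$\tfrac12\nabla^2D(v,v)=\sum_iP(V_i)|v_i|^2-\sum_{i<j}\frac1{d_{ij}}\int_{F_{ij}}(e_i\cdot v_i-e_j\cdot v_j)^2\rho . \tag{1}$$

**Definition 3** *(Stability)* $Z$ is *stable* if its points are distinct, $\nabla D(Z)=0$ and $\nabla^2D(Z)\ge0$.

Every local minimizer is stable, since moving a duplicate point lowers $D$.

**Remark 4** The second order condition is needed. For the standard normal law in the plane, place an optimal scalar quantizer on one axis. Then $\nabla D=0$, but $D\ge1$ for every $s$.

From $\nabla u=2e$ and $\int_{V_i}e\rho=0$, integration by parts gives
$$\int\Big\{u\,(\operatorname{div}X-X\cdot\nabla U)+2e\cdot\big(X(x)-X(z(x))\big)\Big\}\rho\,dx=0 \tag{2}$$
for stable $Z$ and every Lipschitz vector field $X$.

### 2.2 The shape of the cells

Until the end of Sect. 3, $Z$ is stable and $s\ge2$. Let $h(x)$ be the distance from $x$ to the *second* nearest point of $Z$. This function is positive and 1-Lipschitz. Define
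$$\mu(dx)=h^2dx,\qquad \ell(x)=\frac1{1+|\nabla U(x)|}\asymp\frac1{1+|x|},\qquad H(y)=\frac{\mu\big(B(y,\ell(y))\big)}{\ell(y)^m}.$$
Both $\rho$ and $\ell$ vary by a bounded factor on $B(y,\ell(y))$.

**Lemma 5** *There are numbers $0<\sigma_i\le C\ell(z_i)$ such that*
$$c\,\mathbb 1_{\{|e_i|\le c\sigma_i\}}\le\frac{\rho(x)}{\rho(z_i)}\mathbb 1_{V_i}(x)\le C\exp(-c|e_i|/\sigma_i). \tag{3}$$
*Call $V_i$ round if $V_i\subset B(z_i,C\sigma_i)$. There are constants $c_0,C_1$ with the following properties.*

*(i) If $h(x)\le c_0\ell(x)$, the cell of $x$ is round. A cell of diameter at most $K\ell(z_i)$ is round, with a constant depending on $K$.*

*(ii) If $|e(x)|\ge C_1\ell(x)$, then $e\cdot\nabla U(x)\ge c\,|e|\,|\nabla U(x)|$.*

*(iii) With $\mathcal G=\{h\le C_1\ell\}$, we have $s-1\le C\int_{\mathcal G}h^{-m}dx$.*

*Proof* Let $\Sigma\le I$ be the covariance of $P$ conditioned on $V_i$, with extreme eigenvalues $\sigma_i^2\le\bar\sigma^2$. By (F3), (3) follows once $\bar\sigma\le C\sigma_i$. We may assume that $m\ge2$ and that $\sigma_i$ is small.

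Let $\theta$ be a unit eigenvector for $\sigma_i^2$, and let $E=\{y\perp\theta:|\Sigma^{-1/2}y|\le c/2\}$ with $c$ from (F3). From $x\in z_i+E$ move along $\pm\theta$, choosing the sign so that the initial derivative of $U$ is nonpositive. As $\nabla^2U\le\Lambda I$, we have $\rho\ge c\rho(z_i)$ along a unit length of this ray. By (F3) the ray must therefore leave $V_i$ within length $C\sigma_i$, through some face $F_{ij}$.

Since $2x-z_i\in V_i$, the distance from $x$ to the hyperplane of this face is at least $d_{ij}/4$. Hence $d_{ij}\le C\sigma_i$. Move only $z_i$ in (1) and sum over an orthonormal basis. This gives
$$mP(V_i)\ge\sum_j\frac1{d_{ij}}\int_{F_{ij}}|e_i|^2\rho\ge c\rho(z_i)\,\sigma_i^{-1}\bar\sigma^2|E| .$$
By (F3), $P(V_i)\le C\rho(z_i)\sigma_i|E|$, so $\bar\sigma\le C\sigma_i$. The lower bound in (3) and convexity of $U$ give $\sigma_i|\nabla U(z_i)|\le C$. Thus $\sigma_i\le C\ell(z_i)$.

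(i) By (3), $h\ge\max(|e|,c\sigma_i)$ on $V_i$, and $V_i\cap B(z_i,K\ell(z_i))\subset B(z_i,C_K\sigma_i)$. The second claim follows. For the first, take $K=1$. If $c_0$ is small, the second ball is strictly smaller than the first, and the convex set $V_i$ lies in it.

(ii) If $|e|\le K\sigma_i$, then $|e|\le C_K\ell(x)$. So a large $C_1$ makes $|e|/\sigma_i$ large. Strong convexity and (3) then give
$$e\cdot\nabla U(x)\ge U(x)-U(z_i)+\tfrac12|e|^2\ge c|e|\,(1+|z_i|+|e|)\ge c|e|\,|\nabla U(x)| .$$

(iii) Unless $0$ is interior to $V_i$, the maximum of $\rho$ on $V_i$ is attained on a face. By (3) this happens within $C\sigma_i$ of $z_i$. Then $h\le C\sigma_i$ on $B(z_i,c\sigma_i)$. These balls are disjoint, and they lie in $\mathcal G$ for large $C_1$. □

On a round cell, $h$, the diameter and the distances $d_{ij}$ to adjacent points are all comparable to $\sigma_i$. The boundary has area $O(\sigma_i^{m-1})$, and
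$$c\,\mu(V_i)I\le\int_{V_i}ee^\top dx\le C\mu(V_i)I. \tag{4}$$

### 2.3 A monotonicity formula

Round cells could still shrink geometrically towards a point. The next result excludes this.

**Proposition 6** *There are $c_1,\delta>0$ such that*
$$\mu(B(y,R))\le C(R/r)^{m+2-\delta}\mu(B(y,r))\qquad\text{for }h(y)\le r\le R\le c_1\ell(y). \tag{5}$$

*Proof* Take $y$ as the origin and divide $\rho$ by $\rho(y)$. Write $h_0=h(y)$, $\ell=\ell(y)$, $B_r=B(0,r)$ and $\Theta(r)=r^{-m-2}\mu(B_r)$. All cells meeting $B_{c\ell}$ are round. We choose $c_1$ so small that the argument stays in this ball.

Such a cell either contains the origin and has diameter $O(h_0)$, or satisfies $|z_i|\ge c\sigma_i$. Hence $|z(x)|\ge c|x|$ for $Ch_0\le|x|\le c\ell$. Consider the convex function
$$\varphi(x)=|x|^2-u(x)=\max_i\,(2x\cdot z_i-|z_i|^2)=|z|^2+2z\cdot e .$$
For a unit vector $\theta$, the derivative of $\varphi(t\theta)/t$ is $|z(t\theta)|^2/t^2$. It follows that $\varphi\ge c|x|^2$ for $Ch_0\le|x|\le c\ell$. By convexity and $\varphi(0)\le0$, we get $\{\varphi<r^2\}\subset B_{Cr}$ for $h_0\le r\le c\ell$. In this range,
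$$E(r):=r^{-m-4}\int\big\{(r^2-\varphi)_+^2-(r^2-|x|^2)_+^2\big\}\rho\,dx$$
satisfies $0\le E(r)\le C\Theta(Cr)$.

Integrate the divergence of $x\rho\,(r^2-\varphi)_+^2$, using $x\cdot\nabla\varphi=2\varphi-2z\cdot e$. Subtract the corresponding identity for $|x|^2$ in place of $\varphi$. The result is
$$rE'(r)=4r^{-m-4}\int(r^2-\varphi)_+\,(z\cdot e)\,\rho\,dx+O\big(rE(r)/\ell\big).$$
Because $\int_{V_i}e\rho=0$, the integrand may be replaced by
$$\big\{(r^2-|z|^2-2z\cdot e)_+-(r^2-|z|^2)_+\big\}(z\cdot e)\rho .$$
This is nonpositive everywhere, and equals $-2(z\cdot e)^2\rho$ on cells inside $B_r$. For $r\ge Ch_0$ these include all cells meeting $B_{cr}$. By (4),
$$-E'(r)+CE(r)/\ell\ge c\,r^{-m-5}\int_{Ch_0<|x|<cr}|x|^2d\mu .$$

Put $R_0=2c_1\ell$. Multiply by $\exp(-Cr/\ell)$ and integrate from $r/C$ to $CR_0$. For a suitable $C_2$ and $C_2h_0\le r\le R_0$ we obtain
$$\int_{r<|x|<R_0}|x|^{-m-2}d\mu\le C\Theta(r).$$
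By Fubini's theorem, $J(r):=\int_r^{R_0}\Theta(t)\,dt/t$ then satisfies $J(r)\le C\Theta(r)=-CrJ'(r)$. So $J(R)\le(r/R)^\delta J(r)$ for some $\delta\in(0,1)$. Since $\Theta(R)\le CJ(R)$ for $R\le R_0/2$, this proves (5) for $r\ge C_2h_0$. On $[h_0,C_2h_0]$ we have $\Theta\asymp1$, because $h$ is 1-Lipschitz. □

We record two consequences. First, $\mu(B(y,2r))\le C\mu(B(y,r))$ whenever $2r\le c_1\ell(y)$. For $r\le h(y)$ this follows from the Lipschitz property. Chaining balls gives
$$H(x)\asymp H(y)\quad\text{if }|x-y|\le\ell(y),\qquad\mu(B(y,\eta\ell(y)))\asymp_\eta\ell(y)^mH(y)\quad(0<\eta\le1). \tag{6}$$
Second, if $h(y)\le|x-y|\le c_1\ell(y)/2$, then $B(x,h(x)/2)\subset B(y,2|x-y|)$, and so
$$h(x)^{m+2}\le C\,h(y)^\delta|x-y|^{m+2-\delta}. \tag{7}$$

## 3 The error of a stable quantizer

We bound the number of points in terms of $D(Z)$, first locally and then in the tails. Throughout,
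$$q=m/2\quad\text{if }m\le5,\qquad q=m\quad\text{if }m\ge6 .$$

### 3.1 An elliptic equation for the cell size

Let $\mathcal K$ be the compact set of symmetric matrices $M$ with
$$\operatorname{tr}M=1,\qquad M\ge\frac{I}{2m+1/2},\qquad m|M|^2\le\frac{81}{65}.$$

**Proposition 7** *For every $\varepsilon>0$ there are $\eta,c_2>0$, depending only on $\varepsilon,m,\Lambda$, with the following property. Suppose $H(y_0)\le c_2\ell(y_0)^2$. Take $y_0$ as the origin and $\eta\ell(y_0)$ as the unit of length. Then $h\le1/2$ on $\bar B_6$, and there are a smooth function $p\asymp_\varepsilon h^2$ and an operator $\mathcal Lw=A:\nabla^2w+\omega\cdot\nabla w$ with smooth coefficients on $\bar B_6$ such that*
$$\operatorname{dist}(A,I+2\mathcal K)\le\varepsilon,\qquad|\omega|\le\varepsilon,\qquad\int p\,\mathcal Lw\,dx=0\quad\big(w\in C_c^\infty(B_6)\big). \tag{8}$$

*Proof* We choose $\eta$ small and then $c_2$ small. In the new units $|\nabla U|+|\nabla^2U|\le C\eta$ on $B_{20}$, and we normalize $\rho\asymp1$ there. Since $\min(h,1)^{m+2}\le C\mu(B_{21})\le C_\eta c_2$, the function $h$ is as small as we wish on $B_{20}$. All cells there are round, and doubling and (7) apply.

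*Step 1: an averaging radius.* On $B_{10}$ let
$$r_0(y)=\sup_{x\in B_{10}}\big(h(x)/\eta-\eta|x-y|\big).$$
This function is $\eta$-Lipschitz. By (7) and Young's inequality, $h/\eta\le r_0\le C_\eta h\le\eta$.

Let $\phi$ be a radial probability density supported in $B_1$, positive on $\bar B_{1/2}$, with smooth square root. Put $\phi_r=r^{-m}\phi(\cdot/r)$. Define $r(y)$ as the average of $r_0(x)$ with weight $\phi_{r_0(x)}(y-x)\,dx$. Only values $r_0(x)=(1+O(\eta))r_0(y)$ contribute. Hence $r$ is smooth on $B_9$, $r\asymp r_0$, and $|\nabla r|+r|\nabla^2r|\le C\eta$. Set
$$M(y)=\int\phi_{r(y)}(x-y)\,ee^\top\rho\,dx,\qquad p=\operatorname{tr}M .$$
Cells meeting $B(y,3r)$ have diameter $O(\eta r)$. By (4) and doubling,
$$p(y)\asymp r^{-m}\mu(B(y,3r)), \tag{9}$$
with constants independent of $\eta$. In particular $p\asymp_\eta h^2$.

*Step 2: the first order condition.* For $w\in C_c^\infty(B_6)$ let $W(x)=\int w(x+r(x)\theta)\phi(\theta)\,d\theta$. Write $\theta\phi=-\nabla\phi^*$ with $\phi^*\in C_c^\infty(B_1)$. Then
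$$\nabla^2W=\int(I+\nabla r\,\theta^\top)\nabla^2w\,(I+\theta\,\nabla r^\top)\phi\,d\theta+r\nabla^2r\int\Delta w\;\phi^*d\theta ,$$
where the derivatives of $w$ are taken at $x+r\theta$.

Thus $\nabla^2W(x')=\int K(x',y)[\nabla^2w(y)]\,dy$ with a smooth kernel. If $x'$ and $x$ lie in one cell, $K(x',y)$ equals $\phi_{r(y)}(x-y)$ times the identity, up to an error $O(\eta r(y)^{-m})$ supported in $|x-y|\le2r(y)$.

Insert $X=\nabla W$ in (2) and use
$$e\cdot(X(x)-X(z))=\int_0^1e^\top\nabla^2W(x-te)\,e\,dt .$$
Fubini's theorem and (9) give the identity in (8), with smooth coefficients $A=I+2M/p+O(\eta)$ and $\omega=O(\eta)$.

*Step 3: the second order condition.* Fix $y$ and $r=r(y)$, and put $\chi^2=\phi_r(\cdot-y)$. On $F_{ij}$ let $n=(z_j-z_i)/d_{ij}$, and write $e_i=\tau+d_{ij}n/2$ and $e_j=\tau-d_{ij}n/2$, where $\tau\perp n$. Define
$$\langle f\rangle=\sum_{i<j}d_{ij}\int_{F_{ij}}f\chi^2\rho .$$
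For vectors $\alpha,\beta$ write $\tau_\alpha=\tau\cdot\alpha$, $M_{\alpha\beta}=\alpha^\top M\beta$, and so on. By roundness and (9), the sum of $d_{ij}^3|F_{ij}|$ over faces meeting $B(y,2r)$ is $O(r^mp)$.

The divergence theorem for $\chi^2\rho\,e_\alpha^2e_\beta\,\beta$, applied in each cell, gives
$$|\beta|^2M_{\alpha\alpha}+2(\alpha\cdot\beta)M_{\alpha\beta}=\big\langle\tau_\alpha^2n_\beta^2+2\tau_\alpha\tau_\beta n_\alpha n_\beta+\tfrac14d_{ij}^2n_\alpha^2n_\beta^2\big\rangle+O(\eta p). \tag{10}$$
Next take $v_i=\psi_i\alpha$ in (1), and express $P(V_i)|\alpha|^2$ by the divergence theorem for $\rho\,e_\alpha\alpha$. Stability becomes
$$\sum_{i<j}\frac{|\psi_i-\psi_j|^2}{d_{ij}}\int_{F_{ij}}\big(\tau_\alpha^2-\tfrac14d_{ij}^2n_\alpha^2\big)\rho\le\sum_i|\psi_i|^2\int_{V_i}e_\alpha\,\alpha\cdot\big(\nabla U(x)-\nabla U(z_i)\big)\rho .$$
Adding real and imaginary parts allows complex $\psi_i$. Choose $\psi_i=k^{-1}\chi(z_i)\exp(\mathrm ik\beta\cdot z_i)$ with $k=\eta^{-1/2}/r$. On $F_{ij}$ we have $|\psi_i-\psi_j|^2=d_{ij}^2\big(\chi^2n_\beta^2+O(\eta^{1/2}r^{-m})\big)$, and the right side above is $O(\eta p)$. Therefore
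$$\big\langle\tau_\alpha^2n_\beta^2-\tfrac14d_{ij}^2n_\alpha^2n_\beta^2\big\rangle\le O(\eta^{1/2}p). \tag{11}$$

Exchange $\alpha$ and $\beta$ in (10), and combine the result first with (10) and then with (11). Up to errors $O(\eta^{1/2}p)$,
$$\begin{aligned}\langle\tau_\alpha^2n_\beta^2-\tau_\beta^2n_\alpha^2\rangle&=|\beta|^2M_{\alpha\alpha}-|\alpha|^2M_{\beta\beta},\\ \langle(\tau_\alpha n_\beta+\tau_\beta n_\alpha)^2\rangle&\le|\alpha|^2M_{\beta\beta}+2(\alpha\cdot\beta)M_{\alpha\beta}.\end{aligned} \tag{12}$$
After division by $p$, the left sides are integrals against a measure of bounded mass on the compact set of orthonormal pairs $(\tau/|\tau|,n)$. Along any sequence of such situations with $\eta\to0$, every weak limit satisfies (12) exactly. By Lemma 18, $\operatorname{dist}(M/p,\mathcal K)\to0$ uniformly as $\eta\to0$. □

### 3.2 Counting points locally

**Proposition 8** *There is $\eta>0$ such that for all $y\in\mathcal G$,*
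$$\int_{B(y,\eta\ell(y))}h^{-m}dx\le C\,\ell(y)^mH(y)^{-q}.$$

*Proof* Fix a small $\varepsilon$, depending only on $m$, and take $\eta,c_2$ from Proposition 7. As $y\in\mathcal G$, we have $H(y)\le C\ell(y)^2$, so $\ell(y)^mH(y)^{-q}\ge c$. If $H(y)>c_2\ell(y)^2$, then (5) and (6) give $h\ge c\ell(y)$ on the ball, and the claim follows. Otherwise we work in the units of Proposition 7.

*The case $m\le5$.* Let $\kappa=m/(m+2)$, and let $f\in C_c^\infty(B_1)$ be nonnegative and nonzero. We show that
$$\Big(\int f^\kappa\Big)^{1/\kappa}\int_{B_2}p\le C\int pf. \tag{13}$$
Solve $\mathcal Lw=-f$ in $B_6$ with zero boundary values. Scale $f$ so that $\max_{\partial B_2}w=1$. Then $w\ge0$, and $w\le1$ outside $B_2$.

Apply the Harnack inequality near the point of $\partial B_2$ where $w=1$, and then the weak Harnack inequality [7, Corollary 9.25 and Theorem 9.22]. This gives $w\ge c_3>0$ on $B_2$. Let $\Phi$ be smooth and convex, zero below $c_3/3$, and of slope one above $c_3$. The function $W=\Phi(w+c_3|x|^2/200)$ has compact support in $B_6$ and satisfies $\mathcal LW\ge c\mathbb 1_{B_2}-f$. By (8), $\int pf\ge c\int_{B_2}p$. It remains to prove $\int f^\kappa\le C$.

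For $x\in B_5$ let $\vartheta(x)$ be the least $\lambda\ge2$ such that
$$w(x')\ge w(x)+\nabla w(x)\cdot(x'-x)-\tfrac\lambda2|x'-x|^2\qquad(x'\in\bar B_6).$$
This function is bounded because $w$ is smooth. Choose $x'$ in the direction of $\nabla w(x)$. Taking $x'\in\partial B_6$ gives $|\nabla w|\le6\vartheta$. Taking $|x'-x|=\vartheta^{-1/2}$ gives $|\nabla w|\le2\sqrt\vartheta$ on $B_4\setminus B_3$.

The matrix $S=\nabla^2w/\vartheta$ satisfies $S\ge-I$ and $A:S\le6\varepsilon$. Hence $|S|\le C$ and $f\le C\vartheta$. For small $\varepsilon$, Lemma 19 and compactness give
$$F(S):=\int_0^1\big(\det(I+tS)-1\big)t^{-\kappa-1}dt-\frac1\kappa\le-c. \tag{14}$$

Let $\chi\ge0$ be smooth, equal to one on $B_3$ and supported in $B_4$, with $|\nabla\chi|\le C\sqrt\chi$. Given $\lambda\ge2$ and $y'\in B_4$, let $x$ minimize $w+\frac\lambda2|\cdot-y'|^2$ on $\bar B_6$. If $|y'|\ge2$, then $|x-y'|^2\le2/\lambda$. If $|y'|<2$, comparison with the nearest point of $\partial B_2$ gives $|x|\le3$. In both cases $x\in B_5$, $\vartheta(x)\le\lambda$, $y'=x+\nabla w(x)/\lambda$, and
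$$\chi(y')\le\chi(x)+C\big(\sqrt{\chi(x)\vartheta(x)}+1\big)/\lambda .$$
The Jacobian of $x\mapsto y'$ lies in $[0,C]$ on $\{\vartheta\le\lambda\}$. The area formula yields
$$\int\chi\le\int_{\{\vartheta\le\lambda\}}\Big\{\chi\det\big(I+\nabla^2w/\lambda\big)+C\big(\sqrt{\chi\vartheta}+1\big)/\lambda\Big\}dx .$$
Subtract the left side, multiply by $\lambda^{\kappa-1}$ and integrate over $\lambda\ge2$:
$$0\le\int\chi\,\vartheta^\kappa F(S)+C\int\sqrt\chi\;\vartheta^{\kappa-1/2}+C .$$
Since $\vartheta^{\kappa-1/2}\le\vartheta^{\kappa/2}$, (14) and the Cauchy–Schwarz inequality give $\int\chi\vartheta^\kappa\le C$. This proves (13).

Let $f$ increase to $p^{-(m+2)/2}\mathbb 1_{B_1}$. Then (13) becomes $\int_{B_1}p^{-m/2}\le C(\int_{B_2}p)^{-m/2}$. By $p\asymp h^2$ and (6), this is the claim.

*The case $m\ge6$.* Every $A\in I+2\mathcal K$ has trace $m+2$ and satisfies
$$(m+1)\lambda_{\min}(A)\ge(m+1)\frac{4m+5}{4m+1}>m+2 .$$
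For $y'\in B_1$ and small $\varepsilon$, it follows that $\mathcal L|x-y'|^{1-m}\ge c$ on $0<|x-y'|\le2$. Compose $|x-y'|^{1-m}$ with a smooth convex function that vanishes below $2^{1-m}$ and has slope one above $1$. Cut it off inside $B(y',r)$, where $r=h(y')$, so that its first two derivatives there are $O(r^{-m-1})$. Now (8) gives
$$\mu(B(y',1))\le Cr^{-m-1}\mu(B(y',r))\le Ch(y').$$
In the original units, $h(y')\ge cH(y)/\ell(y)\ge cH(y)$, which implies the claim. □

### 3.3 The tails

A poor quantizer could spend most of its points where there is little mass. We show that the cell size of a stable quantizer grows too fast for this.

**Proposition 9** *If $|e(y)|\le C_1\ell(y)$, then $H(y)\ge c\,D(Z)\exp(c|y|^2)$.*

*Proof* Taking $X=x$ in (2) gives $\int u|x|^2\rho\le(m+2)D(Z)$. So at least half of $D(Z)$ comes from a fixed ball. By (6), $D(Z)\le CH(0)$.

We choose large constants $N,L,K,R$, in this order. Suppose $|y|\ge R$ and $|e(y)|\le C_1\ell(y)$. Let $\nu=\nabla U(y)/|\nabla U(y)|$ and $y'=y-K\ell(y)\nu$. We claim that
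$$|e(y')|\le C_1\ell(y'),\qquad H(y')\le H(y)/2. \tag{15}$$
This suffices. Each step from $y$ to $y'$ lowers $U$ by an amount between $K/2$ and $2K$. The iteration therefore reaches $B(0,R)$, and it takes at least $c|y|^2-C$ steps. On that ball $H\asymp H(0)$.

To prove (15), take $\ell(y)$ as the unit of length. On any ball of fixed radius around $y$, as $R\to\infty$,
$$\ell=1+o(1),\qquad\nabla U=\nu+o(1).$$

*Step 1: small cells on the inner side of $y$.* By Lemma 5(ii), wherever $|e|\ge C_1\ell$, the distance $|e|$ decreases in every direction within a fixed angle of $-\nu$. The bounds on $\nabla^2U$ show that $\ell$ increases from $y$ to $y'$. This proves the first part of (15).

It also gives $|e|\le2C_1$ on a cone with apex $y$, axis $-\nu$, fixed angle and length $2K$. There is $t_0=t_0(N,L)$ such that this cone contains $B(x_0,2NL)$ for all $x_0=y-t\nu$ with $t_0\le t\le K$. By convexity, all cells meeting $B(x_0,NL+1)$ then have diameter at most $4C_1$. They are round, with constants independent of $N,L,K$.

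*Step 2: a differential inequality.* Let $g(x)=\exp(-|x|^2/L)\chi(x)$. Here $\chi$ cuts off between the radii $NL$ and $NL+1$ and has bounded first and second derivatives. Put
$$J(x_0)=\int u(x)g(x-x_0)\,dx .$$
For $x_0$ as in Step 1, (4) and (6) give
$$J(x_0)\ge c\,\mu(B(x_0,1)),\qquad\mu(B(x_0,2NL))\le\exp(C_3NL)\,\mu(B(x_0,1)). \tag{16}$$
The constants do not depend on $N$ or $L$. Fix $N>2C_3$.

Translate $x_0$ to the origin and let $Y=\nabla g+g\nu$. Integration by parts gives
$$\nu\cdot\nabla J(x_0)=-\int u\,\nu\cdot\nabla g=\sum_i\int_{V_i}(u\,\Delta g+2e\cdot Y)\,dx. \tag{17}$$
By stationarity, $Y(x)$ may be replaced on $V_i$ by $Y(x)-Y(z_i)\rho(x)/\rho(z_i)$.

Consider a cell inside $B_{NL}$, and put $\xi=-2z_i/L$ and $\zeta=\xi+\nu$. Then $|\xi|\le2N$. On this cell,
$$\Delta g=g\,(|\xi|^2+o(1)),$$
$$Y(x)-Y(z_i)\frac{\rho(x)}{\rho(z_i)}=g(z_i)\Big\{\zeta\exp(-\nu\cdot e)\big(\exp(\zeta\cdot e)-1\big)+o(1)|e|\Big\},$$
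where $o(1)$ is uniformly small once $L$ and then $R$ are large. We have $t(\exp t-1)\ge c_Nt^2$ in the relevant range, and $|\xi|+|\zeta|\ge1$. By (4), the cell therefore contributes at least $c_N\int_{V_i}ug$ to (17).

The other cells contribute at most $C_N\exp(-N^2L)\mu(B_{2NL})$ in absolute value, both to (17) and to $J$. By (16) this is an arbitrarily small fraction of $J$ for large $L$. Thus $\nu\cdot\nabla J(x_0)\ge c_NJ(x_0)$.

Integrate this inequality over $t_0\le t\le K$ and use (6) and (16). We obtain
$$H(y')\le C_{N,L}\exp\big(-c_N(K-t_0)\big)H(y).$$
A large $K$ gives (15). □

### 3.4 The error bound

**Theorem 10** (Stable quantizers) *Let $P$ be of Gaussian type on $\mathbb R^m$. Every stable $Z$ with $s$ points, and in particular every local minimizer of $D$, satisfies*
$$D(Z)\le C s^{-2/m}\quad\text{if }m\le5,\qquad D(Z)\le Cs^{-1/m}\quad\text{if }m\ge6,$$
*where $C$ depends only on $m$ and $\Lambda$.*

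*Proof* For $s=1$ use (F1). Otherwise cover $\mathcal G$ by balls $B(y_j,\eta\ell(y_j))$, $y_j\in\mathcal G$, which become disjoint when their radii are divided by five. Lemma 5(iii) and Propositions 8 and 9 give
$$s-1\le C\sum_j\ell(y_j)^mH(y_j)^{-q}\le CD(Z)^{-q}\int\exp(-c|y|^2)\,dy .$$
Hence $D(Z)\le Cs^{-1/q}$. □

## 4 Trees, and their generation by stochastic approximation

Let $\xi=(\xi_1,\dots,\xi_T)$, $\xi_t\in\mathbb R^m$, have a law $P$ of Gaussian type on $\mathbb R^{mT}$. Write $\xi^t=(\xi_1,\dots,\xi_t)$ and fix a bushiness $(b_1,\dots,b_T)$.

Each node $v$ at a stage $t<T$ carries the values $Z_v=(z_{v,i})_{i\le b_{t+1}}$ of its successors. The tree $Z=(Z_v)$ is *admissible* if siblings have distinct values. The histories routed to $v$ form the convex set $R_v\subset\mathbb R^{mt}$, defined recursively by $R_{(v,i)}=R_v\times V_i(Z_v)$. The node has probability $p_v=P(\xi^t\in R_v)$.

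Let $P_v$ be the law of $\xi_{t+1}$ given $\xi^t\in R_v$, and let $D_v$ be its distortion function. By (F2), every $P_v$ is of Gaussian type with the same $\Lambda$.

**Definition 11** An admissible tree is *stable* if every $Z_v$ is stable for $P_v$.

---

**Algorithm 1** The iteration of [22, Algorithm 5] for the Euclidean distance and order two

(i) **Initialization.** Choose an admissible tree $Z(0)$ and $a_k=a(k+k_0)^{-\gamma}$, where $a,k_0>0$ and $1/2<\gamma<1$.

(ii) **Iteration.** In step $k$, draw an independent trajectory $\xi$ and route it through $Z(k)$. For each $t$, replace the value $z$ visited at stage $t$ by $z-2a_k(z-\xi_t)$. The result is $Z(k+1)$.

---

The step sizes recommended in [22] have $\gamma=3/4$. All iterates are almost surely admissible. Write $Z(k+1)=Z(k)-a_kG(Z(k),\xi)$ and $g(Z)=\mathbb E\,G(Z,\xi)$. Then
$$g_v=p_v\nabla D_v(Z_v).$$
This component depends only on $Z_v$ and on the sets $Z_w$ of the ancestors $w$ of $v$. By Remark 2, $g$ has a locally Lipschitz derivative on admissible trees. In this section constants may depend on all data of the problem.

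### 4.1 Boundedness

The first lemma says that a group of points far from the others is pulled inwards.

**Lemma 12** *Consider Gaussian-type laws $Q$ on $\mathbb R^m$ with given $\Lambda$ and uniformly bounded means, and fix $s$. For every $K\ge1$ there is $K'>K$ with the following property. If $z_1,\dots,z_s$ are distinct, $|z_i|\ge K'$ for $i\in S$, and $|z_i|\le K$ for $i\notin S$, then*
$$\sum_{i\in S}\int_{V_i}\frac{z_i}{|z_i|}\cdot(x-z_i)\,Q(dx)\le0 .$$

*Proof* Put $r_i=|z_i|$, $X_i=x\cdot z_i/r_i$ and $O=\bigcup_{i\in S}V_i$. The sum is at most
$$-Q(O)+\sum_{i\in S}\mathbb E_Q(X_i-r_i+1)_+ .$$
Let $i\in S$. If $X_i\ge2r_i/3$ and $|x|<r_i^2/(6K)$, then $x$ is closer to $z_i$ than to any point outside $S$, so $x\in O$. For large $r_i$ the first condition has probability at least $\exp(-Cr_i^2)$. The second fails with probability at most $\exp(-cr_i^4)$. Hence $Q(O)\ge\frac12Q(X_i\ge2r_i/3)$.

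The law of $X_i$ is of Gaussian type with bounded mode. Therefore $\mathbb E_Q(X_i-r_i+1)_+=o(1)\,Q(X_i\ge2r_i/3)$ uniformly as $r_i\to\infty$. □

**Proposition 13** *The sequence $Z(k)$ is almost surely bounded.*

*Proof* Once $2a_k\le1$, the updates are convex combinations of old values and samples. So $|Z(k)|=O(\sqrt{\log k})$ almost surely.

Let $\psi(z)\ge|z|$ be smooth, equal to $|z|$ for $|z|\ge1$, and at most one otherwise. For a node $v$ with $s$ successors put $r_i(k)=\psi(z_{v,i}(k))$. Then
$$r_i(k+1)=r_i(k)+2a_kp_v\int_{V_i}\nabla\psi(z_{v,i})\cdot(x-z_{v,i})\,P_v(dx)+\epsilon_i(k).$$
The error consists of a martingale difference and a Taylor remainder. As $\sum a_k^2\log k<\infty$, the series $\sum_k\epsilon_i(k)$ converges almost surely. Put $\tilde r_i(k)=r_i(k)+\sum_{l\ge k}\epsilon_i(l)$. The increments of $\tilde r_i$ are exactly the drift terms.

We argue pathwise, by induction on the stage. Suppose that the path leading to $v$ stays bounded. This path lies in $R_v$, so $P$ conditioned on $\xi^t\in R_v$ has a bounded mode. By (F1) the laws $P_v$ have bounded means.

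Using Lemma 12, choose $K_{s+1}=1$ and $K_j=(K_{j+1}+1)'+1$ for $j=s,\dots,1$. Define
$$\Psi(k)=\max_{S\subset\{1,\dots,s\}}\Big(\sum_{i\in S}\tilde r_i(k)-K_1-\dots-K_{|S|}\Big)\ge0 .$$
Suppose a set $S$ of size $j\ge1$ attains the maximum at time $k+1$. Removing or adding one index shows that $\tilde r_i(k+1)\ge K_j$ on $S$ and $\tilde r_i(k+1)\le K_{j+1}$ off $S$. For large $k$ we have $|\tilde r_i(k+1)-r_i(k)|\le1$. Lemma 12 then applies at time $k$ and gives $\Psi(k+1)\le\Psi(k)$.

The same inequality is trivial if the empty set attains the maximum. So $\Psi$ is bounded, and hence so is $Z_v(k)$. □

### 4.2 Convergence to stable trees

**Theorem 14** *Let $P$ be of Gaussian type, with $m$ and $T$ arbitrary, and run Algorithm 1. Almost surely there is a set $J\subset\mathbb N$ of density one such that all limit points of the bounded sequence $(Z(k))_{k\in J}$ are stable trees.*

*Proof* Fix $K$, and let $k_K$ be the first time at which $|Z(k)|>K$. Put $t_n=\sum_{k\le n}a_k\asymp n^{1-\gamma}$. For $f\ge0$ set
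$$[f]_n=\frac1{t_n}\,\mathbb E\sum_{k\le n,\;k<k_K}a_kf(Z(k)).$$
Call $f$ *negligible* if $[f]_n=O(n^{-c})$ for some $c>0$. Finite sums and square roots of negligible functions are negligible.

Before time $k_K$, steps longer than $a_k^{9/10}$ contribute less than any power of $a_k$ to the expectations below. We may therefore use local Taylor expansions. Write $\mathbb E_k$ for expectation given the past, and $\Delta$ for the increment in step $k$.

*Step 1: the mean field is small and siblings stay apart.* Let $Z^{<t}$ and $g^{<t}$ collect the components of the nodes at stages below $t$. We show by induction that there is a compact set $\mathcal C_t$ of admissible values of $Z^{<t}$ such that $|g^{<t}|$ and $\mathbb 1\{Z^{<t}\notin\mathcal C_t\}$ are negligible. For $t=0$ there is nothing to prove.

Let $v$ be at stage $t$. Take a smooth cutoff $\zeta(Z^{<t})\ge0$, equal to one on $\mathcal C_t$ and compactly supported among the admissible values. Put $\Psi=\zeta\,p_vD_v(Z_v)\ge0$. Keeping the old cells shows that
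$$D_v(Z_v+\delta)\le D_v(Z_v)+\nabla D_v(Z_v)\cdot\delta+|\delta|^2. \tag{18}$$
By Remark 2, the gradient of $\Psi$ in $Z^{<t}$ is Lipschitz in all variables on bounded sets. Therefore
$$\mathbb E_k\Delta\Psi\le-a_k\zeta|g_v|^2+Ca_k|g^{<t}|+Ca_k^2 .$$
Summation shows that $\zeta|g_v|^2$ is negligible. Since $g$ is bounded on $\{|Z|\le K\}$, so is $|g_v|$.

Next we claim that, for $Z^{<t}\in\mathcal C_t$ and $|Z|\le K$, we have $|g_v|\ge c$ whenever two points of $Z_v$ are closer than $c$. To see this, take a convergent sequence in which several points merge at $z^*$. Their cells cover a fixed ball around $z^*$, so one of them, $V_i$, fills a fixed fraction of that ball. Let $z_j$ be another merging point and $n=(z_i-z_j)/d_{ij}$. Then $e\cdot n\ge-d_{ij}/2$ on $V_i$. The density of $P_v$ is bounded below on the ball, so
$$\int_{V_i}e\cdot n\,dP_v\ge c-d_{ij}/2 .$$
As $p_v\ge c$ on $\mathcal C_t$, the claim follows. It provides $\mathcal C_{t+1}$ and completes the induction.

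*Step 2: unstable equilibria are avoided.* Let $Z^*$ be admissible with $g(Z^*)=0$, but not stable. The Jacobian $\nabla g(Z^*)$ is block triangular with diagonal blocks $p_v\nabla^2D_v$. So the flow $\dot Z=-g(Z)$ has a nontrivial unstable subspace $E^u$ at $Z^*$. Choose an inner product on $E^u$ for which $-\nabla g(Z^*)$ has positive definite symmetric part.

We use the center-stable manifold theorem [6]. Near an equilibrium of a $C^{1,3/4}$ vector field there is a locally invariant graph of a $C^{1,3/4}$ map $\Phi$ from the center-stable subspace to $E^u$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. In coordinates centered at $Z^*$ let $Y=Z^u-\Phi(Z^{cs})$.

On the graph, $\nabla Y\,g=0$. Moreover $\nabla Y$ does not depend on $Z^u$. Expanding $g$ from the graph in the direction of $E^u$ gives, near $Z^*$,
$$-Y\cdot\nabla Y\,g\ge\lambda|Y|^2\qquad\text{for some }\lambda>0 .$$

We also have $\mathbb E|\nabla Y\,G|^2\ge c$ near $Z^*$. Indeed, on the region of a leaf, a linear functional of $G$ has the form $\sum_t\theta_t\cdot(z_t-\xi_t)$. It vanishes there only if all its coefficients along that path vanish. So the second moment matrix of $G$ is positive definite, and it is continuous in $Z$.

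Write $a=a_k$ and $Q=|Y|^2+\Gamma a$, and hold $a$ fixed during the step. Since $\Delta Y=-a\nabla Y\,G+O(|aG|^{7/4})$, for large $k$ we have
$$\mathbb E_k\Delta Q\ge2\lambda a|Y|^2-Ca^{7/4}|Y|+2ca^2\ge\lambda a|Y|^2+ca^2,$$
$$\mathbb E_k(\Delta Q)^2\le C(a^2|Y|^2+a^4).$$
Use $Q\ge\Gamma a$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For a large constant $\Gamma$ this gives $\mathbb E_k\Delta\log Q\ge ca$. Replacing $a_k$ by $a_{k+1}$ changes $\log Q$ by $O(1/k)$.

Now let $\zeta\ge0$ be a smooth cutoff with small support, equal to one near $Z^*$. On its support $|\log Q|\le C\log k$. The product rule gives
$$\mathbb E_k\Delta(\zeta\log Q)\ge ca_k\zeta-C\big(a_k|g|\log k+a_k^{3/2}+1/k\big).$$
The left side telescopes to $O(\log n)$ in expectation, and $|g|$ is negligible by Step 1. Hence $\zeta$ is negligible.

*Step 3: conclusion.* Let $\mathcal S$ be the compact set of stable trees in $\mathcal C_T$. By Steps 1 and 2, every other point of $\mathcal C_T$ has a neighborhood with negligible indicator. By compactness, $\mathbb 1\{\operatorname{dist}(Z,\mathcal S)\ge\varepsilon\}$ is negligible for every $\varepsilon>0$.

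Apply the Borel–Cantelli lemma along $n=2^j$, and use $na_n\asymp t_n$. Almost surely on $\{k_K=\infty\}$, the iterations with $\operatorname{dist}(Z(k),\mathcal S)\ge\varepsilon$ have density zero. A diagonal argument in $\varepsilon$ gives $J$. By Proposition 13, almost surely $k_K=\infty$ for some integer $K$. □

## 5 The nested distance

The nested distance $\mathsf{dl}_2$ of two processes [21] is the infimum of $\big\|\sum_t|\xi_t-\tilde\xi_t|\big\|_{L^2}$ over a restricted set of couplings: given both histories, each process must make its next step according to its own transition law. Let $\mathbb T(Z)$ be the tree with values $Z$ and node probabilities $p_v$. In this section constants depend only on $m$, $T$ and $\Lambda$.

The coupling of a trajectory with its route is in general not of this kind. We construct another one, following the stagewise method of [15].

**Proposition 15** *Let $Z$ be admissible, and suppose that $D_v(Z_v)\le\varepsilon_{t+1}^2$ for all nodes $v$ at stage $t$, $0\le t<T$. Then $\mathsf{dl}_2(P,\mathbb T(Z))\le C\sum_t\varepsilon_t$.*

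*Proof* By (F2) and (F4), the transition laws satisfy
$$\mathsf d_2\big(P_{t+1}(\cdot\mid x^t),P_{t+1}(\cdot\mid y^t)\big)\le\Lambda|x^t-y^t| .$$
Given the history $\xi^t$ and the current node $v$, couple the next steps optimally. This defines a coupling of the required kind. Let $\delta_t$ be the $L^2$ norm of $\xi^t-\tilde\xi^t$.

Given $\xi^t$ and $v$, draw an auxiliary history $\hat\xi^t$ from the law of $\xi^t$ conditioned on $R_v$. The pair $(\hat\xi^t,v)$ is distributed as a trajectory and the node to which it is routed. Hence $\|\hat\xi^t-\tilde\xi^t\|_{L^2}\le\varepsilon_1+\dots+\varepsilon_t$.

The law $P_v$ is the mixture of the laws $P_{t+1}(\cdot\mid\hat\xi^t)$. It is within $\varepsilon_{t+1}$ of the transition law of the tree at $v$. Convexity of $\mathsf d_2^2$ and the triangle inequality give
$$\delta_{t+1}\le\delta_t+\Lambda(\delta_t+\varepsilon_1+\dots+\varepsilon_t)+\varepsilon_{t+1}.$$
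Iterate from $\delta_0=0$. □

**Theorem 16** (Global error bound) *Let $P$ be of Gaussian type on $\mathbb R^{mT}$. Run Algorithm 1 with any bushiness, from any admissible tree. Almost surely there is a set $J\subset\mathbb N$ of density one such that*
$$\limsup_{k\in J}\mathsf{dl}_2\big(P,\mathbb T(Z(k))\big)\le\begin{cases}C\sum_tb_t^{-1/m}&\text{if }m\le5,\\[2pt] C\sum_tb_t^{-1/(2m)}&\text{if }m\ge6.\end{cases} \tag{19}$$
*If $m\le5$, then moreover*
$$\limsup_{k\in J}\mathsf{dl}_2\big(P,\mathbb T(Z(k))\big)\le C\inf_{\mathbb T}\mathsf{dl}_2(P,\mathbb T). \tag{20}$$
*The infimum is over all trees of the given bushiness, with arbitrary values and probabilities. If all $b_t$ equal $b$, it may be taken over all trees with at most $b^T$ leaves. The constant depends only on $m$, $T$ and $\Lambda$. For $T=1$ one can take $J=\mathbb N$.*

*Proof* By Theorem 14, the limit points along $J$ are stable. At such a tree, Theorem 10 gives $D_v(Z_v)\le Cb_{t+1}^{-1/q}$ for every node $v$ at stage $t$. These quantities are continuous on admissible trees, so Proposition 15 yields (19).

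A law on $\mathbb R^n$ with density at most $C$ has root mean square distance at least $cN^{-1/n}$ from any set of $N$ points, because balls of that radius carry at most half of the mass. In a coupling allowed for the nested distance, given both histories, $\xi_t$ has density at most $(\Lambda/2\pi)^{m/2}$ and $\tilde\xi_t$ takes at most $b_t$ values. Hence $\mathsf{dl}_2(P,\mathbb T)\ge c\max_tb_t^{-1/m}$. The same bound applied in $\mathbb R^{mT}$ gives $\mathsf{dl}_2(P,\mathbb T)\ge cb^{-1/m}$ for every tree with at most $b^T$ leaves. This proves (20).

For $T=1$, (18) gives $\mathbb E_kD(Z(k+1))\le(1+4a_k^2)D(Z(k))$. So $D(Z(k))$, which equals $\mathsf{dl}_2^2$, converges almost surely along the whole sequence. □

**Remark 17** The theorem uses the exact probabilities $p_v$. Once the values are frozen, these can be estimated to any accuracy by routing further trajectories. By [21], the bound carries over to the optimal value of every multistage program with a convex feasible set whose objective is convex in the decisions and uniformly Lipschitz in $\xi$.

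## 6 Summary

For processes of Gaussian type, the stochastic approximation of [22] needs no careful initialization to become accurate. Almost surely, and along a set of iterations of density one, it approaches the stable trees. In state dimension at most five, all stable trees are optimal up to a constant factor, whatever their size.

The results are asymptotic in the number of iterations, and the constant obtained grows exponentially with the number of stages. Processes without a joint density, such as the running maximum in [22], are not covered. We do not know whether the optimal exponent holds for $m\ge6$. The restriction on the dimension enters only through Lemma 19.

## Appendix: Two matrix inequalities

**Lemma 18** *Let $M\ge0$ have trace one. Suppose that (12) holds for all $\alpha,\beta$, where $\langle\cdot\rangle$ is the integral against a finite measure on orthonormal pairs $(\tau,n)$. Then $M\in\mathcal K$.*

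*Proof* We may assume $m\ge2$. Work in an eigenbasis, with eigenvalues $M_i$, and put $\pi_i=\tau_in_i$. Then $\sum_i\pi_i=0$. For $i\ne j$, (12) gives
$$M_i-M_j\le\langle\tau_i^2n_j^2+\tau_j^2n_i^2\rangle\le M_j-2\langle\pi_i\pi_j\rangle,\qquad4\langle\pi_j^2\rangle\le3M_j .$$
Summing over $i\ne j$ yields $1-mM_j\le(m-1)M_j+\frac32M_j$. This is the required lower bound on $M$.

Let $M_1$ be the largest and $M_2$ the smallest eigenvalue, and put $f_\pm=\tau_1n_2\pm\tau_2n_1$. Then
$$\langle f_+f_-\rangle=M_1-M_2,\qquad\langle f_+^2\rangle\le M_2,\qquad f_-^2=f_+^2-4\pi_1\pi_2 .$$
Take $\alpha=(\sqrt2,\sqrt3)$ and $\beta=(\sqrt2,-\sqrt3)$ in this coordinate plane. Then (12) gives
$$-96\langle\pi_1\pi_2\rangle\le4\langle(2\pi_1-3\pi_2)^2\rangle\le6M_1+21M_2 .$$
By the Cauchy–Schwarz inequality, $(M_1-M_2)^2\le M_2\big(\frac14M_1+\frac{15}8M_2\big)$. This forces $M_1/M_2\le13/5$. Kantorovich's inequality now gives
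$$m|M|^2\le\frac{(1+13/5)^2}{4\cdot13/5}=\frac{81}{65}.\qquad\square$$

**Lemma 19** *Let $m\le5$, $\kappa=m/(m+2)$ and $M\in\mathcal K$. If $S$ is symmetric, $S\ge-I$ and $(I+2M):S\le0$, then the function in (14) satisfies $F(S)<0$.*

*Proof* Write $S=\bar sI+S_0$ with $\operatorname{tr}S_0=0$. If $S_0=0$, then $-1\le\bar s\le0$ and the claim is clear. Otherwise $m\ge2$, and we put $\sigma=|S_0|/\sqrt{m(m-1)}$. Since $m\le5$,
$$|M-I/m|^2\le\frac{16}{65m}<\frac1{m(m-1)} .$$
The hypothesis therefore gives $(m+2)\bar s<2\sigma$.

We use a classical inequality (cf. [24]). If nonnegative numbers $x_1,\dots,x_m$ have mean $\bar x$ and $\sum(x_i-\bar x)^2=m(m-1)d^2$ with $d>0$, then $d\le\bar x$ and
$$\prod x_i\le\big(\bar x+(m-1)d\big)(\bar x-d)^{m-1}.$$
To verify it for positive $x_i$, interpolate $\log$ by a quadratic, doubly at $\bar x-d$ and simply at $\bar x+(m-1)d$. No $x_i$ exceeds the latter point, and up to that point the quadratic lies above $\log$. Its sum over the $x_i$ depends only on the first two moments.

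Apply the inequality to the eigenvalues of $I+tS$, and then increase $\bar s$ to $2\sigma/(m+2)$. With $\lambda=m\sigma/(m+2)$ we obtain, for $0<t\le1$,
$$\det(I+tS)<\Pi(\lambda t),\qquad\Pi(t):=\big(1+(m+1)t\big)(1-t)_+^{m-1}.$$
As $\Pi\ge0$, integration by parts gives
$$F(S)<\int_0^\infty\big(\Pi(\lambda t)-1\big)t^{-\kappa-1}dt=\frac{\lambda^\kappa}\kappa\int_0^1\big(2-m(m+1)t\big)(1-t)^{m-2}t^{-\kappa}dt .$$
The last integral vanishes, because the beta distribution with parameters $1-\kappa$ and $m-1$ has mean $2/(m(m+1))$. □
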